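# Neural Contextual Bandits with Near-Optimal Regret, Sequence by Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When rewards lie in the reproducing kernel Hilbert space of the Neural Tangent Kernel (NTK), neural contextual bandits attain regret $\tilde O(T^{(2d-1)/2d})$ on the worst context sequence. We determine what is attainable on each sequence separately. We define a combinatorial complexity $\Phi$ of the sequence and give a neural algorithm, NN-Split, whose regret is always $\tilde O(\Phi)$. If every round offers two actions a constant distance apart, then every learner suffers regret $\tilde\Omega(\Phi)$ on that same sequence, even one that knows all contexts in advance. A single online algorithm is therefore near-optimal on all such sequences simultaneously. Without the distance condition, no online algorithm has this property.

## 1 Introduction

A contextual bandit learner repeatedly receives a menu of context vectors, selects one, and observes its noisy reward. Kassraie and Krause (2022, Theorem 4.2 and Corollary 4.4) showed that a neural learner, SupNN-UCB, has regret $\tilde O(\sqrt{T\gamma_T})=\tilde O(T^{(2d-1)/2d})$. Here $\gamma_T$ is the maximum information gain of the NTK and $d$ is the dimension of the contexts.

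This rate is close to linear, and it ignores which vectors are offered together. We ask for a stronger guarantee. Fix a sequence of menus, and consider the smallest worst-case regret of a learner designed for that sequence alone. Can one online algorithm match this value on every sequence? We show that it can, up to logarithmic factors, provided that the menus do not shrink to points.

**Related Work.** Zhou et al. (2020) bound neural bandit regret through the spectrum of the NTK matrix of all contexts. Kassraie and Krause (2022) obtain sublinear regret using the layered elimination of Auer (2002) and Valko et al. (2013), which we also use. Salgia et al. (2022) extend that rate to smoother activations. For a fixed number $K$ of actions, a smaller exponent follows by combining SquareCB (Foster and Rakhlin, 2020) with online Sobolev regression (Zadorozhnyi et al., 2021). For the NTK this gives $\sqrt K\,T^{(3d-2)/(4d-2)+o(1)}$.

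Two recent papers are closest to ours. Ma and Scarlett (2026) show that $\sqrt{T\gamma_T}$ is nearly optimal on any single action set repeated in every round. Hu and Simchi-Levi (2026) find worst-case rates for Sobolev reinforcement learning. Like us, they use the fact that the errors of local polynomial approximations share one norm budget. Neither paper treats the optimal regret of a given sequence of changing menus.

Several of our ingredients have precedents. Contexts known in advance appear in transductive bandits (Syrgkanis et al., 2016). Slivkins (2014) refines partitions according to context arrivals, and Hu et al. (2022) use local polynomials in contextual bandits. Lower bounds from bump functions follow Scarlett et al. (2017). Other borrowed arguments are credited where they are used.

**Contributions.**

- We define the complexity $\Phi$ and prove a lower bound for each individual sequence (Theorem 3.1).
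- We give a neural algorithm that matches it without knowing the sequence (Theorem 4.1). No assumption on the smallest eigenvalue of the kernel matrix is needed.
- We exhibit two sequences with the same context vectors and the same $T$ and $K$, whose optimal regrets are $\tilde\Theta(T^{2/3})$ and $\tilde\Theta(T^{3/4})$ (Proposition 4.4).
- We show that the condition on the menus cannot be dropped (Proposition 5.1).

## 2 Problem Statement

Let $d,T\ge2$. A sequence $\mathbf A=(A_1,\dots,A_T)$ of menus $A_t\subset\mathbb S^{d-1}$, with $1\le|A_t|\le K$, is fixed before play. In round $t$ the learner sees $A_t$, plays $x_t\in A_t$, and observes $y_t=f(x_t)+\xi_t$. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in A_t}f(x)-f(x_t)\Big).$$

### 2.1 Assumptions

The noise variables are independent, centered and $\sigma$-sub-Gaussian, with $\sigma\ge0$ known. The function $f$ lies in the unit ball of $\mathcal H$, the reproducing kernel Hilbert space (RKHS) of the NTK. A known norm bound $B$ reduces to this case on dividing the rewards by $B$.

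Our benchmark is
$$R^\star(\mathbf A)=\inf_{\text{learners}}\ \sup_{\|f\|_{\mathcal H}\le1}\mathbb E R_T,$$
where the noise is $\mathcal N(0,\sigma^2)$ and the learner may be randomized and may depend on all of $\mathbf A$. The *spread* of $\mathbf A$ is $r=\min_t\operatorname{diam}A_t$. For instance, the usual encoding of different actions in orthogonal coordinate blocks has $r=\sqrt2$.

We write $\Lambda=\log(eTK/\delta)$ for a failure probability $\delta\in(0,1)$. Constants $C,C_0,C_1,\dots$ depend only on $d$ and the network depth $L$, and $C$ may change between occurrences. The notation $\tilde O$ hides such constants and logarithmic factors.

### 2.2 The Neural Tangent Kernel

We use a ReLU network with $L\ge1$ hidden layers of width $m$:
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,\max(z_l,0),\qquad F(x;\theta)=W_{L+1}h_L .$$
The initialization $\theta^0$ has independent standard normal entries. This is the network of Kassraie and Krause (2022) with its output divided by $\sqrt m$. Gradients are computed by backpropagation, with the derivative of the ReLU at zero set to zero.

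The NTK $k_{\rm NN}$ satisfies $k_{\rm NN}(x,x)=L+1$. We rely on two published facts.

**(F1)** (Bietti and Bach, 2021, Theorem 1 and Corollary 3.) The eigenvalue $\mu_n$ of $k_{\rm NN}$ on spherical harmonics of degree $n$ is at most $C(1+n)^{-d}$. If $L\ge2$, then $\mu_n\ge n^{-d}/C$ for all large $n$.

**(F2)** (Arora et al., 2019, Theorem 3.1.) Let $x,x'$ be unit vectors and $\omega,\delta'\in(0,1/2)$. If $m\ge C\omega^{-4}\log(1/\delta')$, then with probability at least $1-\delta'$,
$$\big|\langle\nabla_\theta F(x;\theta^0),\nabla_\theta F(x';\theta^0)\rangle-k_{\rm NN}(x,x')\big|\le\omega .$$

For $L\ge2$, (F1) makes $\mathcal H$ a Sobolev space. In it, a bump of height $\varepsilon$ and width $h$ has squared norm of order $\varepsilon^2/h$. Appendix A gives the statements we need.

## 3 Warm-up: NTK-Split – Kernelized Bandits on a Given Sequence

### 3.1 Sequence Complexity

A *cell* of depth $j\ge0$ is a half-open dyadic cube of side $2^{-j}$ in $\mathbb R^d$ that meets the sphere. Let $\mathcal Q_j$ be the set of these cells, so $|\mathcal Q_j|\le C2^{j(d-1)}$. For $P\subseteq\mathcal Q_j$, let $\operatorname{cov}(P)$ count the rounds whose menu meets a cell of $P$. For $\varepsilon\in(0,1]$, put
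$$c_\varepsilon=1+\lfloor\sigma^2/\varepsilon^2\rfloor,\qquad b_{\varepsilon,j}=\lfloor2^{-j}/\varepsilon^2\rfloor .$$
Roughly, $c_\varepsilon$ samples test one cell for a bump of height $\varepsilon$, and the unit ball has room for $b_{\varepsilon,j}$ such bumps. Define
$$N_j(\varepsilon)=\min_{S\subseteq\mathcal Q_j}\Big\{c_\varepsilon|S|+\max_{P\subseteq\mathcal Q_j\setminus S,\ |P|\le b_{\varepsilon,j}}\operatorname{cov}(P)\Big\},\qquad \Phi(\mathbf A)=\sup_{\varepsilon\in(0,1],\ j\ge0}\varepsilon N_j(\varepsilon).$$
In words, the learner pays to inspect the cells of $S$. The adversary then hides its bumps in other cells so as to affect as many rounds as possible.

The choice $S=\emptyset$ gives $N_j(\varepsilon)\le T$, and $N_j(\varepsilon)=0$ when $b_{\varepsilon,j}=0$. Considering empty and nonempty $S$ separately gives
$$N_0(\varepsilon)\ge\min\{c_\varepsilon,\ T/|\mathcal Q_0|\}.\tag{1}$$
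In particular $N_0(1)$ is a positive integer, so $\Phi\ge1$.

**Theorem 3.1.** Let $L\ge2$. For every $\sigma\ge0$ and every sequence of spread $r>0$,
$$R^\star(\mathbf A)\ge\frac{r^d\,\Phi(\mathbf A)}{C(\log T)^{5/2}} .$$

**Proof Idea.** We plant independent random bumps in a small region. The spread lets us place a safe action in every menu, so looking for a bump is costly. The difficulty is that menus overlap arbitrarily, and a bump already found may make others irrelevant. We therefore choose a different probability for each bump by solving a scaling problem. Appendix B.2 has the proof.

### 3.2 Regret Bounds

An online learner cannot compute the minimizing set $S$. It must select cells as menus arrive, and it also pays for the rounds in which it has not yet selected them. The following rule does this within a constant factor. Its charging scheme is in the spirit of the local-ratio method (Bar-Yehuda and Even, 1985).

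**Splitting rule** at depth $j$, with positive integer parameters $(c,b)$. Start with $q=1$, an empty ledger, and all cells unsplit. When $A_t$ arrives, enter round $t$ in the ledger with $q$ tokens. Then repeat the following while some unsplit cell meets the menus of at least $cq$ ledger rounds that still hold a token:

1. Declare that cell *split*, and take one token from each of exactly $cq$ such rounds.
2. If $bq$ cells have now been split with the current $q$, empty the ledger and double $q$.

Round $t$ *exposes* $P\subseteq\mathcal Q_j$ if $A_t$ meets a cell of $P$ that is still unsplit after this update.

**Lemma 3.2.** Let $c=c_\varepsilon$ and $b=b_{\varepsilon,j}\ge1$. The rule splits at most $6N_j(\varepsilon)/c$ cells. Every $P\subseteq\mathcal Q_j$ with $|P|\le b$ is exposed in at most $14N_j(\varepsilon)$ rounds.

NTK-Split has levels $s=1,\dots,\bar s$, where $\bar s=\lceil\log_2T\rceil$. Put $\varepsilon_s=2^{-s}$ and $c_s=c_{\varepsilon_s}$. Level $s$ runs one copy of the splitting rule at each depth $j\le2s$, with parameters $(c_s,4^s2^{-j})$. It splits no cell of depth $2s+1$. The *leaf* of $x$ at level $s$ is the largest unsplit cell that contains $x$.

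For each $j\le2s+1$, level $s$ keeps an initially empty set of rounds $\Psi_{s,j}$ and the predictor
$$\mu_{s,j}(x)=\mathbf k(x)^\top(G+\lambda_{s,j}I)^{-1}\mathbf y,\qquad\lambda_{s,j}=c_s2^{-j}.\tag{2}$$
Here $G$, $\mathbf k(x)$ and $\mathbf y$ are the NTK matrix, the kernel vector and the reward vector of the rounds in $\Psi_{s,j}$.

A local test decides whether a prediction may be used. For $Q\in\mathcal Q_j$, rescale $Q$ to the unit cube, and let $\varphi_Q(x)$ list the monomials of degree at most $\lfloor d/2\rfloor$ in the rescaled coordinates. A point $x\in Q$ is *covered in $Q$* at level $s$ if
$$\varphi_Q(x)^\top M_{s,Q}^{-1}\varphi_Q(x)\le\frac1{2c_s},\qquad\text{where}\quad M_{s,Q}=2^{-jd}I+\sum_{\tau\in\Psi_{s,j}:\,x_\tau\in Q}\varphi_Q(x_\tau)\varphi_Q(x_\tau)^\top .$$

**NTK-Split, round $t$.** The parameter is $\beta$. All ties are broken in a fixed order.

1. Pass the whole menu $A_t$ to every copy of the splitting rule. Declare all of $A_t$ active.
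2. For $s=1,\dots,\bar s$:
   - If some active $x$ is not covered in its leaf, *explore*. Play $x$, add $t$ to $\Psi_{s,j}$ where $j$ is the depth of that leaf, and end the round.
   - Otherwise, score each active $x$ by $\mu_{s,j}(x)$, where $j$ is the depth of its leaf. Deactivate the points whose score is more than $2\beta\varepsilon_s$ below the largest score.
3. If no level explored, play an active point and discard its reward.

**Theorem 3.3.** Let $\beta=C_0\Lambda^{3/2}$ with $C_0$ large enough. For every sequence and every $\|f\|_{\mathcal H}\le1$, with probability at least $1-\delta$, NTK-Split satisfies $R_T\le C\Lambda^{9/2}\Phi(\mathbf A)$.

The scores need not be accurate everywhere, and the best action is sometimes eliminated. Appendix B.3 shows that, over the entire run, inaccurate scores at level $s$ and depth $j$ are confined to $4^s2^{-j}$ cells. Lemma 3.2 then limits the number of rounds that these cells affect.

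## 4 Main Result: NN-Split – Near-Optimal Neural Bandits on a Given Sequence

NN-Split replaces each predictor (2) by a trained network and is otherwise identical to NTK-Split. Following Chizat et al. (2019), we subtract the initial output:
$$\hat f(x;u)=F(x;\theta^0+u)-F(x;\theta^0).$$
The predictor for $(s,j)$ is $\hat f(\cdot;u_J)$. Here $u_J$ results from $J$ gradient descent steps of size $\eta$, started at $u=0$, on
$$\frac12\sum_{\tau\in\Psi_{s,j}}\big(\hat f(x_\tau;u)-y_\tau\big)^2+\frac{\lambda_{s,j}}2\|u\|^2 .$$
There are $O(\log^2T)$ networks. They share one initialization, and all their layers are trained.

**Regret Bound.** Put $\Xi=8T^2(1+\sigma)^2\Lambda$.

**Theorem 4.1.** There are constants $C_0,C_1,C_2$ with the following property. Let
$$\beta=C_0\Lambda^{3/2},\qquad\eta=(C_1\Xi)^{-1},\qquad J\ge C_2\Xi^3,\qquad m\ge C_2\Xi^{35}.$$
For every sequence $\mathbf A$ and every $\|f\|_{\mathcal H}\le1$, with probability at least $1-\delta$, NN-Split satisfies
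$$R_T\le C\Lambda^{9/2}\,\Phi(\mathbf A).$$
If $L\ge2$ and $\mathbf A$ has spread $r>0$, then on the same event
$$R_T\le Cr^{-d}\Lambda^7\,R^\star(\mathbf A).$$

The algorithm is not told $\mathbf A$, $r$ or $\Phi(\mathbf A)$. Taking $\delta=1/T$ also shows that $R^\star(\mathbf A)=\tilde\Theta(\Phi(\mathbf A))$ when $L\ge2$ and the spread is bounded below. The next lemma links the two algorithms and is proved in Appendix C.

**Lemma 4.2.** Under the conditions of Theorem 4.1, with probability at least $1-\delta/2$, every score of NN-Split is within $1/(2T)$ of the prediction (2) computed from the same data.

**Comparison with Prior Work.** Simple choices of $S$ in the definition of $\Phi$ give explicit rates.

**Corollary 4.3.** Let $\sigma\le1$ and $0\le p\le d-1$. Suppose that, at each depth $j\le\log_2T$, the sequence meets at most $C2^{jp}$ cells and each menu meets at most $K'$ cells. Then
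$$\Phi(\mathbf A)\le C\min\Big\{T^{\frac{2p+1}{2p+2}},\ (K')^{\frac p{4p+2}}\,T^{\frac{3p+1}{4p+2}}\Big\}.$$

The values $p=d-1$ and $K'=K$ are always admissible. The first term then recovers the rate $T^{(2d-1)/2d}$ of Kassraie and Krause (2022). The second is smaller whenever $K<T^{(d-1)/d}$.

The main gain of Theorem 4.1 is that it also separates sequences which agree in all the usual parameters. Let $K$ be even, and take $KT$ equally spaced points on the unit circle of a coordinate plane. Partition them into $T$ menus in two ways. In $\mathbf A^{\rm arc}$, a menu consists of $K/2$ consecutive points and their antipodes. In $\mathbf A^{\rm gon}$, a menu is a regular $K$-gon. Both sequences have spread 2.

**Proposition 4.4.** Let $\sigma=1$. Then $\Phi(\mathbf A^{\rm arc})=\Theta(T^{2/3})$ for every even $K$. If $K=\sqrt T$ is a power of two, then $\Phi(\mathbf A^{\rm gon})=\Theta(T^{3/4})$.

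Let $L\ge2$ and $K=\sqrt T$. Consider any valid guarantee that sees the sequence only through $T$, $K$ and the set of context vectors. This includes guarantees stated through the kernel spectrum, the maximum information gain or the covering numbers of that set. By Theorem 3.1, it must be $\tilde\Omega(T^{3/4})$ on both sequences. NN-Split attains $\tilde O(T^{2/3})$ on the first.

Deb et al. (2024) state a rate $\tilde O(\sqrt{KT})$ in an interpolation setting whose parameters depend on the smallest NTK eigenvalue. The sequence $\mathbf A^{\rm arc}$ with $K=2$ shows that no such rate holds uniformly in our setting.

## 5 Extensions to Menus of Small Diameter

The first bound of Theorem 4.1 holds for any spread. To interpret it in general, let $\mathbf A^+$ be obtained by adding one fixed antipodal pair to every menu. This cannot decrease $\Phi$, and it makes the spread 2. Hence, for $L\ge2$ and *every* sequence, NN-Split has regret at most $C\Lambda^7R^\star(\mathbf A^+)$ with probability at least $1-\delta$.

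No online algorithm can replace $\mathbf A^+$ by $\mathbf A$ here. A menu of nearly identical actions allows cheap exploration, but only a learner that knows the future can tell where to direct it.

**Proposition 5.1.** Let $L\ge2$, $\sigma=1$, $T=n^{10}+n^9$ and $K=n^4$, for an integer $n\ge2$. For every learner that sees the menus only as they arrive, there are a sequence $\mathbf A$ of positive spread and a function $\|f\|_{\mathcal H}\le1$ such that
$$\mathbb ER_T\ge\frac{T^{1/20}}{C\sqrt{\log T}}\,R^\star(\mathbf A).$$

Appendix D proves Corollary 4.3 and Propositions 4.4 and 5.1.

## 6 Conclusion

We characterized the minimax regret of each context sequence of constant spread up to logarithmic factors, and attained it with one online neural algorithm. The results concern fixed $d$ and $L$, since the constants may grow rapidly with both. Our logarithmic factors are larger than those of Kassraie and Krause (2022), and we have not optimized the width. As in their analysis, the contexts do not react to the learner.

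## A Details of the Function Class

For a cell $Q$ of side $h$, define the seminorm
$$E_Q(g)=\inf_v\Big\{\sup_{x\in Q\cap\mathbb S^{d-1}}|g(x)-v^\top\varphi_Q(x)|+h^{d/2}\|v\|\Big\}.$$
For any axis-parallel cube $Q$, let $2Q$ be the open concentric cube with twice the side. By translating and rescaling one smooth function, choose $\psi_Q:\mathbb R^d\to[0,1]$ equal to 1 on $Q$ and to 0 outside $2Q$.

**Lemma A.1.** Let $g\in\mathcal H$.

- (a) We have $\|k_{\rm NN}(x,\cdot)-k_{\rm NN}(x',\cdot)\|_{\mathcal H}^2\le C\|x-x'\|$. The total variation of $g$ along a great circle is at most $C\|g\|_{\mathcal H}$.
- (b) We have $\sum_{Q\in\mathcal Q_j}E_Q(g)^2\le C2^{-j}\|g\|_{\mathcal H}^2$.
- (c) Let $L\ge2$. Then $\mathcal H$ contains the constants. If $U$ is a family of cubes of side $h\le2$ with disjoint doubles, then $\|\sum_{Q\in U}\psi_Q\|_{\mathcal H}^2\le C|U|/h$.

*Proof.* By (F1), $\mathcal H$ embeds in $H^{d/2}(\mathbb S^{d-1})$. For $L\ge2$ the two norms are equivalent, because no $\mu_n$ vanishes (see also Haas et al., 2023). Indeed, $k_{\rm NN}$ is a power series in $x^\top x'$ with nonnegative coefficients. Its $i$-th power has a positive eigenvalue in degree $n$ exactly when $i\ge n$ and $i-n$ is even. So positivity in all large degrees implies positivity in all degrees.

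Put $\nu=(d+1)/2$. By the trace theorem, $H^{d/2}(\mathbb S^{d-1})$ is the space of restrictions of $H^\nu(\mathbb R^d)$. Thus $g$ has an extension $\tilde g$ with $\|\tilde g\|_{H^\nu}\le C\|g\|_{\mathcal H}$.

(a) The space $H^\nu(\mathbb R^d)$ embeds in $C^{1/2}$, which gives the first claim by duality. Its trace on a great circle is $H^1$, which gives the second.

(b) Let $h=2^{-j}$. Apply the Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980) on the unit cube, and rescale. This gives a polynomial of degree less than $\nu$, hence at most $\lfloor d/2\rfloor$, whose uniform distance from $\tilde g$ on $Q$ is at most $Ch^{1/2}|\tilde g|_{H^\nu(Q)}$.

The squared seminorms over disjoint cubes sum to at most $C\|g\|_{\mathcal H}^2$. The polynomial is bounded by $C\|g\|_{\mathcal H}$ on $Q$, so its coefficient vector satisfies $\|v\|\le C\|g\|_{\mathcal H}$. Finally, $|\mathcal Q_j|h^d\le Ch$.

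(c) Since the supports are disjoint, the sum has squared $L^2$ norm at most $C|U|h^d$ and squared $H^{d+1}$ norm at most $C|U|h^{-d-2}$. Apply $\|\cdot\|_{H^\nu}^2\le\|\cdot\|_{L^2}\|\cdot\|_{H^{d+1}}$ and restrict to the sphere. ∎

## B Details of NTK-Split and the Lower Bound

### B.1 Proof of Lemma 3.2

Fix $j$, $c=c_\varepsilon$ and $b=b_{\varepsilon,j}\ge1$, and write $N=N_j(\varepsilon)$. A *certificate* consists of an integer $q\ge1$, a family $U\subseteq\mathcal Q_j$, and nonempty sets of rounds $(T_Q)_{Q\in U}$ such that:

- $|U|\le bq$ and $|T_Q|\le cq$ for every $Q\in U$;
- $A_t$ meets $Q$ whenever $t\in T_Q$;
- no round belongs to more than $q$ of the sets $T_Q$.

Its *value* is $\sum_Q|T_Q|/q$. Let $V^*$ be the largest value of a certificate. Lemma 3.2 follows from the next statement.

**Lemma B.1.** We have $N/10\le V^*\le2N$. The final set $S$ of split cells satisfies $c|S|\le3V^*$, and every $P$ with $|P|\le b$ is exposed in at most $7V^*$ rounds.

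*Proof.* **The bound $V^*\le2N$.** Take a certificate, and let $S^*$ attain the minimum that defines $N$. The cells of $U\cap S^*$ contribute at most $c|S^*|$ to the value.

Divide $U\setminus S^*$ into at most $b$ groups of size at most $q$. Independently in each group, select at most one cell, giving each cell probability $1/q$. Let $P$ be the selection. If round $t$ lies in $m_t\le q$ of the sets $T_Q$ with $Q\notin S^*$, then $A_t$ meets $P$ with probability at least $1-e^{-m_t/q}\ge m_t/(2q)$. So $U\setminus S^*$ contributes at most $2\,\mathbb E\operatorname{cov}(P)\le2(N-c|S^*|)$.

**The number of splits.** The rule runs in phases $q=1,2,4,\dots,\bar q$. A round belongs to the phase in which it enters the ledger. The cells $U_q$ split in phase $q$, together with the rounds that paid for them, form a certificate of value $c|U_q|$.

A completed phase has $|U_q|=bq$. Thus $cb\bar q\le2V^*$ if $\bar q\ge2$. Summing over the phases gives $c|S|\le3V^*$.

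**The number of exposures.** Phase $q$ collects $cq|U_q|$ tokens. So in total at most $c|S|\le3V^*$ rounds spend all their tokens.

Among the other rounds of phase $q$, at most $cq$ expose any given cell. Otherwise, after the $cq$-th of them, the phase would still be running and that cell would still qualify for splitting.

If $\bar q\ge2$, these other rounds therefore contribute at most $\sum_qbcq\le2bc\bar q\le4V^*$ exposures of $P$. If $\bar q=1$, assign each of them that exposes $P$ to one cell of $P$ that it exposes. This is a certificate with $q=1$, so there are at most $V^*$ of them. In both cases the total is at most $7V^*$.

**The bound $N\le10V^*$.** If $P$ is disjoint from $S$, it is exposed in exactly $\operatorname{cov}(P)$ rounds. Hence $N\le c|S|+7V^*\le10V^*$. ∎

### B.2 Proof of Theorem 3.1

Choose $\varepsilon\in[1/T,1]$ and $j$ such that $N=N_j(\varepsilon)$ satisfies $\varepsilon N\ge\Phi/2$. Smaller $\varepsilon$ can be ignored, since they give $\varepsilon N_j(\varepsilon)<1\le N_0(1)$. Put $c=c_\varepsilon$ and $b=b_{\varepsilon,j}$, so $1\le b\le T^2$. Let $\ell=4\log(12T^3)$.

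**Step 1: localizing a certificate.** Let $j_0$ be the least integer with $4\sqrt d\,2^{-j_0}<r$. Then $j_0\ge1$ and $2^{j_0}\le C/r$.

Suppose $j\ge j_0$. Take a certificate of value $V^*$. Classify its cells by their ancestor of depth $j_0$ and by the parities of their $d$ integer coordinates. Keep the class of largest value. If that value is below 1, use instead a single cell with a single round and $q=1$.

Suppose $j<j_0$. Then $N\le\min\{T,c|\mathcal Q_{j_0}|\}$. Replace $(j,b)$ by $(j_0,1)$. Use $q=1$ and one cell with $\min\{c,\lceil T/|\mathcal Q_{j_0}|\rceil\}$ rounds, which exists by the pigeonhole principle.

In both cases we have a certificate $(q,U,(T_Q))$ whose value $V$ satisfies
$$V\ge\max\{1,\ r^{d-1}N/C\},\qquad\text{and}\qquad b2^j\le2^{j_0}\varepsilon^{-2}.\tag{3}$$
The cubes $2Q$, $Q\in U$, are disjoint and lie in $2Q_0$ for a single $Q_0\in\mathcal Q_{j_0}$.

Let $\chi=1-\psi_{2Q_0}$. It vanishes on all these cubes. Since $2(2Q_0)$ has diameter less than $r$, every menu contains a point where $\chi=1$.

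**Step 2: choosing the bump probabilities.** We use a variant of Sinkhorn scaling. Define
$$u_{t,Q}=\max_{x\in A_t}\psi_Q(x),\qquad\alpha_{t,Q}=e^{-\ell(1-u_{t,Q})},\qquad c_Q=|T_Q|/q\le c .$$
For $p\in(0,1/q]^U$, put $Z_t=\sum_Qp_Q\alpha_{t,Q}\le b$. Let $p$ maximize
$$\sum_Qc_Q\log p_Q-\sum_t\log(1+Z_t).$$
A maximizer exists because the objective tends to $-\infty$ when any coordinate tends to zero.

Put $\pi_{t,Q}=p_Q\alpha_{t,Q}/(1+Z_t)$. The first-order conditions give $\sum_t\pi_{t,Q}\le c_Q$, with equality outside $U_1=\{Q:p_Q=1/q\}$. Hence $\Pi=\sum_{t,Q}\pi_{t,Q}$ is at least $\sum_{Q\notin U_1}c_Q$.

Now suppose that $t$ lies in $m_t\le q$ of the sets $T_Q$ with $Q\in U_1$. These cells have $\alpha_{t,Q}=1$, so $Z_t\ge m_t/q$ and $Z_t/(1+Z_t)\ge m_t/(2q)$. Summing over $t$ gives $\Pi\ge\frac12\sum_{Q\in U_1}c_Q$. Together, the two bounds give $\Pi\ge V/3$.

Pairs with $u_{t,Q}<3/4$ contribute at most $Tbe^{-\ell/4}\le1/12$ to $\Pi$. The other pairs thus contribute at least $V/4$, and for them $\alpha_{t,Q}/(1+Z_t)\in(e^{-\ell/2},1]$. Cover this range by at most $\ell$ intervals of the form $(\zeta,e\zeta]$ with $\zeta\le1$. For one such $\zeta$, the sets
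$$B_Q=\Big\{t:\ u_{t,Q}\ge\tfrac34,\ \ \zeta<\frac{\alpha_{t,Q}}{1+Z_t}\le e\zeta\Big\}$$
carry $\pi$-mass at least $V/(4\ell)$. With $\rho_Q=\zeta p_Q/6\le1/6$, we obtain
$$\rho_Q|B_Q|\le c,\qquad\sum_Q\rho_Q|B_Q|\ge\frac V{24e\ell},\qquad\sum_Q\rho_Q\le b.\tag{4}$$

Draw independent $I_Q\sim\mathrm{Bernoulli}(\rho_Q)$. For an amplitude $a\le\varepsilon$ chosen in Step 4, set
$$f_I=a\Big(\tfrac12\chi+\sum_{Q\in U}I_Q\psi_Q\Big).$$

Call $t\in B_Q$ *clean for $Q$* if $I_{Q'}=0$ for every $Q'\ne Q$ with $u_{t,Q'}\ge u_{t,Q}-1/\ell$. These cells have $\alpha_{t,Q'}\ge\alpha_{t,Q}/e$. Their probabilities $\rho_{Q'}$ therefore sum to at most $\zeta eZ_t/(6\alpha_{t,Q})\le e/6<1/2$. So the number $W_Q$ of clean rounds, which does not depend on $I_Q$, satisfies $\mathbb EW_Q\ge|B_Q|/2$.

**Step 3: testing one cell at a time.** This step follows Assouad's method. Fix a learner, and let $n_Q$ count its plays in $2Q$. If $I_Q=0$, put $X_Q=n_Q$. If $I_Q=1$, let $X_Q$ count the rounds that are clean for $Q$ and in which the learner plays outside $2Q$.

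A round counted in the first way has regret at least $a/2$. In a round counted in the second way, the best reward is at least $au_{t,Q}$. The reward of the action played is at most $a\max\{1/2,\,u_{t,Q}-1/\ell\}$, so the regret is at least $a/\ell$. Each round is counted at most once in each way. Therefore $X=\sum_QX_Q$ satisfies
$$X\le2T,\qquad R_T\ge\frac{aX}{2\ell}.\tag{5}$$

Condition on $(I_{Q'})_{Q'\ne Q}$. We claim that the conditional mean of $X_Q$ is at least $\rho_QW_Q/16$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the interaction for $I_Q=0,1$, and put $\bar n=\mathbb E_0n_Q$. If $\bar n\ge\rho_QW_Q/8$, the event $I_Q=0$ already gives the claim.

Otherwise $\bar n<\min\{c,W_Q\}/8$ by (4), and the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/4$:

- If $c=1$, the two interactions can be coupled until the first play in $2Q$. The distance is at most $\bar n<1/8$.
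- If $c\ge2$, then $c\le2\sigma^2/\varepsilon^2$. So $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\bar na^2/(2\sigma^2)\le1/8$, and Pinsker's inequality applies.

Markov's inequality gives $\mathbb P_0(n_Q\ge W_Q/2)\le1/4$, so $\mathbb P_1(n_Q<W_Q/2)\ge1/2$. Since $X_Q\ge W_Q-n_Q$ when $I_Q=1$, we get $\mathbb E_1X_Q\ge W_Q/4$. This proves the claim.

Averaging and using (4),
$$\mathbb EX\ge\frac1{32}\sum_Q\rho_Q|B_Q|\ge\frac V{2100\,\ell}.$$

**Step 4: the norm constraint.** By (4), $\mathbb E\exp(\sum_QI_Q)\le e^{2b}$. Hence the event $\mathcal E=\{\sum_QI_Q\le2b+3\ell\}$ fails with probability at most $e^{-3\ell}$. Since $X\le2T$ and $V\ge1$, it follows that $\mathbb E[X\mathbf 1_{\mathcal E}]\ge V/(4200\ell)$.

On $\mathcal E$, Lemma A.1(c) and (3) give
$$\|f_I\|_{\mathcal H}^2\le Ca^2\big(2^{j_0}+2^j(2b+3\ell)\big)\le\frac{Ca^2\ell}{r\varepsilon^2}.$$
Take $a=\varepsilon\sqrt{r/(C\ell)}$ with $C$ large. Then $a\le\varepsilon$, and $\|f_I\|_{\mathcal H}\le1$ on $\mathcal E$. By (3) and (5),
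$$\sup_{\|f\|_{\mathcal H}\le1}\mathbb ER_T\ge\frac a{2\ell}\,\mathbb E[X\mathbf 1_{\mathcal E}]\ge\frac{r^{d-1/2}\,\varepsilon N}{C\ell^{5/2}} .$$
The theorem follows because $r\le2$, $\ell\le C\log T$ and $\varepsilon N\ge\Phi/2$. ∎

### B.3 Proof of Theorem 3.3

The three lemmas below apply to both NTK-Split and NN-Split. In either case, $\mu_{s,j}$ denotes (2) computed from that algorithm's data. Let $\bar\mu_{s,j}$ be the same expression with $f(x_\tau)$ in place of $y_\tau$.

**Lemma B.2.** A cell $Q\in\mathcal Q_j$ never holds more than $Cc_s\Lambda$ of the samples in $\Psi_{s,j}$. Whenever some point is covered in $Q$, it holds at least $c_s$ of them.

**Lemma B.3.** With probability at least $1-\delta/2$, we have $|\mu_{s,j}(x)-\bar\mu_{s,j}(x)|\le C\sqrt\Lambda\,\varepsilon_s$ whenever $x$ is scored at level $s$ and depth $j$.

**Lemma B.4.** Fix $(s,j)$. For $Q\in\mathcal Q_j$, let $\Delta_Q$ be the supremum of $|f(x)-\bar\mu_{s,j}(x)|$ over all times and all $x\in\mathbb S^{d-1}$ covered in $Q$ at that time, with $\sup\emptyset=0$. On every run,
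$$\sum_{Q\in\mathcal Q_j}\Delta_Q^2\le C\Lambda^32^{-j}.$$

*Proof of Theorem 3.3.* For use in Appendix C, we allow each score to differ from (2) by at most $1/(2T)\le\varepsilon_{\bar s}$. Work on the event of Lemma B.3.

Call a score at level $s$ *accurate* if its error is at most $\beta\varepsilon_s$. Let $P_{s,j}=\{Q\in\mathcal Q_j:\Delta_Q>\beta\varepsilon_s/3\}$. For large $C_0$, Lemma B.4 gives $|P_{s,j}|\le4^s2^{-j}$, and every score whose leaf lies outside $P_{s,j}$ is accurate. In particular, $P_{s,2s+1}$ is empty.

Put $N^{(s)}=\max_jN_j(\varepsilon_s)$. A round with an inaccurate score at level $s$ exposes $P_{s,j}$ for some $j\le2s$. Lemma 3.2 holds for all sets $P$ simultaneously, so there are at most $14(2s+1)N^{(s)}$ such rounds.

Every leaf has depth zero or is a child of a split cell. By Lemma 3.2, level $s$ therefore uses at most $|\mathcal Q_0|+C\Lambda N^{(s)}/c_s$ leaves over the run. By Lemma B.2 and (1), the number of rounds in which it explores is at most
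$$C\Lambda\min\{T,c_s\}+C\Lambda^2N^{(s)}\le C\Lambda^2N^{(s)} .$$

Let $s(t)$ be the first level at which round $t$ explores or has an inaccurate score. Put $s(t)=\bar s+1$ if there is none. At each level $s<s(t)$, the best action survives and every survivor has gap at most $4\beta\varepsilon_s$. So round $t$ has regret at most $8\beta2^{-s(t)}$. This also holds when $s(t)=1$, because $|f|\le\sqrt{L+1}\le\beta$. Consequently,
$$R_T\le\sum_{s=1}^{\bar s}8\beta\varepsilon_s\cdot C\Lambda^2N^{(s)}+4\beta T2^{-\bar s}\le C\beta\Lambda^3\Phi+4\beta\le C\Lambda^{9/2}\Phi.\qquad∎$$

*Proof of Lemma B.2.* Let $D\le C$ be the length of $\varphi_Q$, so $\|\varphi_Q\|^2\le D$ on $Q$. Each added sample multiplies $\det M_{s,Q}$ by at least $1+1/(2c_s)\ge e^{1/(3c_s)}$. By the trace–determinant inequality, the total increase of $\log\det M_{s,Q}$ is at most $D\log(1+T2^{jd})\le C\Lambda$. This gives the first claim.

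Now suppose that $Q$ holds $n$ samples and $x$ is covered. Let $e_1$ be the coordinate vector of the constant monomial. By Cauchy–Schwarz,
$$1=(e_1^\top\varphi_Q(x))^2\le\frac{e_1^\top M_{s,Q}e_1}{2c_s}\le\frac{1+n}{2c_s}.$$
Thus $n\ge2c_s-1\ge c_s$. ∎

*Proof of Lemma B.3.* We first use the independence argument of Auer (2002). Let $\mathcal F_s$ be generated by $\theta^0$ and by the indices and noise values of all rounds, over the whole horizon, that explore at levels below $s$.

The splitting rules use no rewards. The active set entering level $s$ uses only rewards from lower levels, and the exploration test at level $s$ uses no further rewards. Hence the rounds explored at level $s$, the points played in them, and the points scored at level $s$ are all $\mathcal F_s$-measurable. By induction on $s$, the noise variables not revealed in $\mathcal F_s$ remain independent, with their original laws, conditionally on $\mathcal F_s$.

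Next, $\mu_{s,j}(x)-\bar\mu_{s,j}(x)=\sum_\tau w_\tau\xi_\tau$. The vector $w=(G+\lambda_{s,j}I)^{-1}\mathbf k(x)$ minimizes
$$\lambda_{s,j}\|w\|^2+\Big\|k_{\rm NN}(x,\cdot)-\sum_\tau w_\tau k_{\rm NN}(x_\tau,\cdot)\Big\|_{\mathcal H}^2 .$$
Compare it with uniform weights on the samples in the leaf of $x$. By Lemmas B.2 and A.1(a), these give a value of at most $\lambda_{s,j}/c_s+C2^{-j}\le C2^{-j}$.

Hence $\|w\|^2\le C/c_s$ and $\sigma^2\|w\|^2\le C\varepsilon_s^2$. Apply the conditional sub-Gaussian tail bound and a union bound over at most $TK\bar s$ scores. ∎

*Proof of Lemma B.4.* Write $c=c_s$, $h=2^{-j}$ and $\lambda=ch$. Relabel the samples of the final set $\Psi_{s,j}$ as $x_1,\dots,x_n$, in order of arrival. Let $f_i$ be $\bar\mu_{s,j}$ after $i$ samples, with $f_0=0$.

Suppose that $x$ is covered in $Q$ after $i$ samples. Let $g\in\mathcal H$, and let $v^\top\varphi_Q$ approximate $g$ on $Q\cap\mathbb S^{d-1}$ with uniform error $\rho$. Then $|g(x)|\le\rho+(v^\top M_{s,Q}v/c)^{1/2}$. By Lemma B.2,
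$$(v^\top M_{s,Q}v)^{1/2}\le h^{d/2}\|v\|+\rho\sqrt{Cc\Lambda}+\Big(\sum_{l\le i:\,x_l\in Q}g(x_l)^2\Big)^{1/2}.$$
Optimizing over $v$ yields
$$|g(x)|\le C\sqrt\Lambda\,E_Q(g)+\Big(\frac1c\sum_{l\le i:\,x_l\in Q}g(x_l)^2\Big)^{1/2}.\tag{6}$$

To control all $i$ at once, work in the Hilbert space $\mathcal H\oplus\mathbb R^n$. Let $w_i$ be the projection of $(f,0)$ onto the orthogonal complement of the vectors $(k_{\rm NN}(x_l,\cdot),\sqrt\lambda\,e_l)$, $l\le i$. Their Gram matrix is the regularized kernel matrix, so $w_i=(f-f_i,z)$ for some $z\in\mathbb R^n$. Orthogonality gives $(f-f_i)(x_l)=-\sqrt\lambda\,z_l$ for $l\le i$.

Define the seminorms
$$|(g,z)|_Q=\sqrt\Lambda\,E_Q(g)+\Big(h\sum_{l:\,x_l\in Q}z_l^2\Big)^{1/2}.$$
By (6), $\Delta_Q\le C\max_i|w_i|_Q$. By Lemma A.1(b), $\sum_Q|w|_Q^2\le C\Lambda h\|w\|^2$ for every $w$.

We finish with the Rademacher–Menshov argument. For each $p\le\log_2T$, let $\mathcal D_p$ be the collection of increments $w_{(i+1)2^p}-w_{i2^p}$ with $(i+1)2^p\le n$. The projections are nested, so the members of $\mathcal D_p$ are orthogonal and their squared norms sum to at most 1. Each $w_i$ equals $w_0$ plus at most one member of each $\mathcal D_p$. By Cauchy–Schwarz,
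$$\sum_Q\max_i|w_i|_Q^2\le C\Lambda\sum_Q\Big(|w_0|_Q^2+\sum_p\sum_{w\in\mathcal D_p}|w|_Q^2\Big)\le C\Lambda^3h.\qquad∎$$

## C Details of NN-Split

### C.1 Proof of Theorem 4.1

The events of Lemmas 4.2 and B.3 hold together with probability at least $1-\delta$. On their intersection, the proof of Theorem 3.3 applies to NN-Split, since it allows score perturbations of size $1/(2T)$. This gives the first bound. The second follows from Theorem 3.1. ∎

### C.2 Proof of Lemma 4.2

Write $g(x;u)=\nabla_\theta F(x;\theta^0+u)$ and $g(x)=g(x;0)$. We need a stability estimate of the kind proved by Allen-Zhu et al. (2019) and Arora et al. (2019). A proof for our parametrization follows that of Lemma 4.2.

**Lemma C.1.** Fix a unit vector $x$, a radius $1\le R\le\sqrt m$, and $\delta'\in(0,1/2)$. Put $\Lambda'=\log(m/\delta')$, and suppose $m^{2/3}\ge C\Lambda'$. With probability at least $1-\delta'$,
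$$\sup_{\|u\|\le R}\|g(x;u)-g(x)\|\le C(R/\sqrt m)^{1/3}\sqrt{\Lambda'} .$$

*Proof of Lemma 4.2.* Every regularization parameter $\lambda$ lies in $[\Xi^{-1},\Xi]$. With probability at least $1-\delta/4$, all rewards satisfy $|y_t|\le C(1+\sigma)\sqrt\Lambda$. On this event, every reward vector satisfies $\|\mathbf y\|^2\le C\Xi$.

Let $\hat u$ minimize the training objective with $\langle g(x),u\rangle$ in place of $\hat f(x;u)$. Comparison with $u=0$ gives $\lambda\|\hat u\|^2\le\|\mathbf y\|^2$. So $\|\hat u\|\le R/3$ for some $R=C\Xi\ge3$.

Put $\omega=\Xi^{-5}/C_3$ with $C_3$ large. Apply (F2) and Lemma C.1, with a union bound over the at most $TK$ contexts and their pairs. They require $m\ge C\omega^{-4}\Lambda$ and $m\ge CR^2\omega^{-6}(\Lambda+\log m)^3$. Both hold for $m\ge C_2\Xi^{35}$ with $C_2$ large. Thus, with probability at least $1-\delta/4$, for all contexts $x,x'$ and all $\|u\|\le R$,
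$$|\langle g(x),g(x')\rangle-k_{\rm NN}(x,x')|\le\omega,\qquad\|g(x;u)-g(x)\|\le\omega .$$
In particular $\|g(x)\|\le C$. The activation pattern is piecewise constant along a segment in parameter space, so integration also gives $|\hat f(x;u)-\langle g(x),u\rangle|\le\omega R$. The rest of the argument is deterministic and applies to every training set.

On the ball $\|u\|\le R$, the gradients of the true and linearized objectives differ by at most $CT\omega R\le C\omega\Xi^2$. The linearized objective has Hessian between $\lambda I$ and $C_1\Xi I$, for $C_1$ large. So, as long as the iterates stay in the ball,
$$\|u_i-\hat u\|\le(1-\eta\lambda)^i\|\hat u\|+C\omega\Xi^3 .$$
Since $C\omega\Xi^3\le1$, induction shows that they never leave it. Using $\eta\lambda\ge(C_1\Xi^2)^{-1}$, we obtain
$$|\hat f(x;u_J)-\langle g(x),\hat u\rangle|\le C\omega\Xi^3+C\Xi e^{-J/(C_1\Xi^2)} .$$

Finally, $\langle g(x),\hat u\rangle$ is the prediction (2) for the kernel $\langle g(x),g(x')\rangle$. By the resolvent identity, it differs from the NTK prediction by at most
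$$\frac{\sqrt T\,\omega\|\mathbf y\|}\lambda+\frac{CT^{3/2}\omega\|\mathbf y\|}{\lambda^2}\le C\omega\Xi^4 .$$
Choosing $C_3$ and then $C_2$ large makes the total error at most $1/\Xi\le1/(2T)$. ∎

*Proof of Lemma C.1.* Let $D_l=\operatorname{diag}(\mathbf 1\{z_l>0\})$. Put $v_{L+1}=1$ and $v_l=\sqrt{2/m}\,D_lW_{l+1}^\top v_{l+1}$. The gradient with respect to $W_l$ is $v_lh_{l-1}^\top$.

Let $\tau=(R^2/m)^{1/3}$. With probability at least $1-\delta'$, the following hold at initialization for all layers:

1. $\|W_l\|_{\rm op}\le3\sqrt m$ and $\|h_l\|\ge2^{-l}$. In particular $\|h_l\|,\|v_l\|\le C$.
2. At most $Cm\tau$ coordinates of $z_l$ lie in $[-\tau,\tau]$.
3. $\|W_{l+1}^\top v_{l+1}\|_\infty\le C\sqrt{\Lambda'}$.

Item 1 is the Gaussian operator norm bound together with Bernstein's inequality. Item 2 is a binomial tail bound given $h_{l-1}$, using $m\tau\ge m^{2/3}$.

For item 3, split the vector into its components along and orthogonal to $h_l$. By homogeneity, $\langle W_{l+1}h_l,v_{l+1}\rangle=F(x;\theta^0)$, which is $\mathcal N(0,\|h_L\|^2)$ given $h_L$. So the first component has norm at most $C\sqrt{\Lambda'}$. The vector $v_{l+1}$ depends on $W_{l+1}$ only through $W_{l+1}h_l$. Conditionally on this product and on the other layers, the second component is centered Gaussian, with coordinate variances at most $\|v_{l+1}\|^2$. Item 3 follows.

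Now let tildes denote quantities at $\theta^0+u$, with $\|u\|\le R$. Then $\|\tilde W_l\|_{\rm op}\le4\sqrt m$. Forward induction gives $\|\tilde z_l-z_l\|\le CR$ and $\|\tilde h_l-h_l\|\le CR/\sqrt m$.

A unit changes its activation only if its initial value lies in $[-\tau,\tau]$ or moves by more than $\tau$. So at most $Cm\tau+CR^2/\tau^2\le Cm\tau$ units change in each layer. By item 3,
$$\|\tilde v_l-v_l\|\le C\sqrt{\tau\Lambda'}+C\|\tilde v_{l+1}-v_{l+1}\|+CR/\sqrt m .$$
Backward induction, with $R/\sqrt m\le\sqrt\tau=(R/\sqrt m)^{1/3}$, completes the proof. ∎

## D Details of the Examples

### D.1 Proof of Corollary 4.3

If $\varepsilon<T^{-1/2}$, then $\varepsilon N_j(\varepsilon)\le\sqrt T$, which is below both claimed bounds. Otherwise put $h=2^{-j}$ and $N=N_j(\varepsilon)$. We may assume $h\ge\varepsilon^2\ge1/T$, since $N=0$ if $h<\varepsilon^2$. Note that $c_\varepsilon\le2\varepsilon^{-2}$.

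Taking $S$ to be all cells that the sequence meets gives $\varepsilon^2N\le Ch^{-p}$. Hence
$$\varepsilon N\le C\min\{\varepsilon T,\ \varepsilon^{-1-2p}\}\le CT^{(2p+1)/(2p+2)}.$$

Taking $S$ to be the cells met by more than $\tau$ menus gives $N\le c_\varepsilon K'T/\tau+b_{\varepsilon,j}\tau$. Optimizing over $\tau>0$ yields $\varepsilon^2N\le C\sqrt{hK'T}$. Therefore
$$\varepsilon^2N\le C\min\{h^{-p},\ \sqrt{hK'T}\}\le C(K'T)^{p/(2p+1)}.$$
The second bound follows from $\varepsilon N\le\sqrt{T\varepsilon^2N}$. ∎

### D.2 Proof of Proposition 4.4

The circle meets at most $C2^j$ cells of depth $j$. A menu of $\mathbf A^{\rm arc}$ lies in two arcs of length at most $\pi/T$, so it meets at most $C$ cells of any depth $j\le\log_2T$. Corollary 4.3 with $p=1$ gives both upper bounds.

For the lower bound on $\mathbf A^{\rm arc}$, take $\varepsilon=h=2^{-j}\in(T^{-1/3}/2,\,T^{-1/3}]$. Then $b_{\varepsilon,j}=1/h$ and $c_\varepsilon\ge h^{-2}$. Each cell meets at most $C_4hT$ menus. If $|S|>1/(2C_4h)$, then $c_\varepsilon|S|\ge T/C$. Otherwise at least $T/2$ menus avoid $S$. The remaining cells on the circle form at most $C$ groups of size at most $1/h$, and one group meets at least $T/C$ menus. Thus $N_j(\varepsilon)\ge T/C$ and $\Phi\ge T^{2/3}/C$.

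For $\mathbf A^{\rm gon}$, take $2^{-j}=\varepsilon^2=1/K$. Then $b_{\varepsilon,j}=1$ and $c_\varepsilon>K$. The vertices of a menu are at least $4/K$ apart, so they occupy $K$ different cells. If $|S|>K/2$, then $c_\varepsilon|S|\ge T/2$. Otherwise every menu meets at least $K/2$ cells outside $S$. The circle meets at most $CK$ cells, so one cell outside $S$ meets at least $T/C$ menus. Thus $\Phi\ge T/(C\sqrt K)=T^{3/4}/C$. ∎

### D.3 Proof of Proposition 5.1

On a great circle, take the points at angles $n^{-5},2n^{-5},\dots,1$. Divide them into $n^4$ clusters of $n$ consecutive points. Independently choose a uniformly random representative of each cluster. In the first $n^{10}$ rounds, offer each cluster $n^6$ times. In the last $n^9$ rounds, offer the set of all representatives.

A learner that knows the sequence plays the representatives in the first part. By the variation bound in Lemma A.1(a), this costs at most $Cn^6$. It then has $n^6$ samples of each representative. Playing the empirically best one in the second part costs at most $Cn^9\sqrt{\log n/n^6}$ in expectation. Hence, for every choice of representatives,
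$$R^\star(\mathbf A)\le Cn^6\sqrt{\log n}.$$

Now fix an online learner, and let $x^\circ$ be the representative of a uniformly random cluster. By Lemma A.1(c), the unit ball contains a function $f^\circ$ that equals $a=n^{-5/2}/C$ at $x^\circ$ and vanishes at the other points. We may take $C\ge4$.

Under $f=0$, the first part of the interaction is independent of $x^\circ$. Averaged over all random choices, the expected number of plays of $x^\circ$ is therefore $n^{10}/n^5+n^9/n^4=2n^5$. The average Kullback–Leibler divergence between the interactions under $0$ and under $f^\circ$ is thus $n^5a^2\le1/16$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$.

Under $f=0$, the average fraction of the second part spent on $x^\circ$ is $n^{-4}\le1/16$. Under $f^\circ$ it is therefore at most $1/2$. So some choice of representatives and of $x^\circ$ gives
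$$\mathbb ER_T\ge an^9/2\ge n^{13/2}/C .$$
Dividing by the bound on $R^\star(\mathbf A)$ and using $T\le2n^{10}$ proves the proposition. ∎
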